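# Minimax Rates for Generalized Low-Rank Matrix Bandits with Dual-Graph Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix bandits with graph information assume that the reward matrix has small rank and varies smoothly over a similarity graph on (user, item) pairs. We determine what the two assumptions are worth together, for every user graph, every item graph, and every pair graph that couples them. At any fixed rank, the minimax simple regret is $\varepsilon_T=\min\{1,\inf_\delta[\delta+\sqrt{N(\delta)/T}]\}$, up to logarithmic factors and an additive $T^{-1/2}$. Here $N$ is the resistance covering number of the Cartesian product of the two graphs. The coupling does not enter this rate, although without the rank constraint it can change the rate by a polynomial factor. We assume neither incoherence nor a lower bound on singular values. For separable couplings, a polynomial-time algorithm attains the rate with linear dependence on the rank. At rank one, the minimax cumulative regret is $T\varepsilon_T$ in the same sense, for every coupling. At polylogarithmic rank this fails, and we determine the worst-case cumulative regret over separable couplings with given covering numbers.

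## 1. Introduction

A platform that matches users with advertisements must find a good (user, item) pair among far more pairs than it can test. Two kinds of structure are commonly used. The rewards may depend on a few latent factors, so that their matrix has low rank. The platform may also have a social network on users and a similarity network on items, which together are called dual-graph information.

Wang et al. (2025) proposed to use both. They encode the two networks in one graph on pairs and add its Laplacian to a nuclear norm penalty. Their analysis passes from the pair graph to separate user and item graphs, by assuming a Kronecker identity that involves the parameter matrix. The resulting regret bound contains a graph factor $\zeta\le1$ and has no matching lower bound. This leaves two questions open. What is the true value of the graph information? When can a pair graph be replaced by the user and item graphs behind it?

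The second question is substantial, because many pair graphs encode the same two networks. Suppose that users and items each form a cycle of length $w$. The Cartesian product joins $(i,j)$ to $(i\pm1,j)$ and $(i,j\pm1)$, and is a torus. If rewards instead depend mainly on a mismatch, such as that between budget and price, one joins $(i,j)$ to $(i+1,j+1)$. That graph has $w$ components, and smoothness carries no information between them.

We show that low rank removes this difference. Our contributions are as follows.

1. We give an estimation method that diffuses observations along the pair graph and solves a small nuclear norm problem around each action. It recovers every entry of the reward matrix, including entries in components that are never sampled (Theorem 1).

2. We determine the minimax simple regret for all user graphs, item graphs and couplings (Theorem 2). At fixed rank, every coupling is as informative as the Cartesian product, up to logarithms. On the Cartesian product, rank one is already as hard as full rank. Thus low rank supplies the information that the coupling lacks, and essentially nothing more.

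3. We obtain the corresponding minimax cumulative regret at rank one and for degree-corrected user clusters (Theorem 3). At rank of order $\log^2T$, cumulative regret does depend on the coupling, and explore-then-commit is optimal in the worst case over separable couplings (Theorem 4).

### 1.1. Related Literature

#### 1.1.1. Low-Rank Matrix Bandits

Katariya et al. (2017) studied the search for the largest entry of a rank-one matrix. Jun et al. (2019), Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024) treat models with features, and Jedra et al. (2024) treat randomly arriving users under incoherence. None of these works uses a graph.

The closest work is Wang et al. (2025). Their bound is $\tilde{\mathcal O}(\zeta\sqrt{d_1d_2\gamma rT}/c_r)$, where $d_1,d_2$ are feature dimensions, $\gamma$ bounds the score of a sampling density, and $c_r$ bounds the $r$-th singular value from below. We need neither $\gamma$, nor $c_r$, nor their Kronecker identity. Unlike them, we do not exploit low-dimensional features.

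#### 1.1.2. Bandits with Graph Information

Spectral bandits (Valko et al. 2014, Kocák et al. 2020) bound regret by an effective dimension of the graph on actions. Cesa-Bianchi et al. (2013a) and Wu and Amini (2026) use a graph on users. These methods do not use rank, so they must pay for every component of the graph.

In matrix completion, Koltchinskii and Rangel (2013), Kalofolias et al. (2014) and Rao et al. (2015) combine low rank with separate row and column penalties. Low-rank Hankel matrices and Fourier-sparse signals (Chen and Chi 2014, Chen et al. 2016) are algebraic precedents for the gain that we find on general couplings.

Several of our tools are borrowed. Resistance covers and resistance-based lower bounds appear in online graph prediction (Herbster 2008, Cesa-Bianchi et al. 2013b). Xi et al. (2024) estimate each entry from its own submatrix. Our nuclear norm calculation follows Negahban and Wainwright (2011), and Zhu and Nowak (2020) run a bandit algorithm on a random subset of arms. Lemma 3 is a level-set iteration in the style of De Giorgi. Theorem 4 combines the costly informative actions of Hao et al. (2020) with a simple matching vector family (see Dvir et al. 2011).

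### 1.2. Notations and Preliminaries

Let $\mathcal V=[n_1]\times[n_2]$ and $n=n_1n_2$. We identify matrices with functions on $\mathcal V$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a kernel $G$, write $G(a,B)=\sum_{b\in B}G(a,b)$. A graph with symmetric weights $W\ge0$ and Laplacian $L$ has energy
$$\mathcal E_L(F)=\langle F,LF\rangle=\tfrac12\sum_{a,b}W(a,b)\,(F(a)-F(b))^2 .$$
Throughout,
$$\ell=\log(6nT),\qquad H=\lceil\log_2(6n)\rceil,\qquad \eta=1/(H+1),$$
so that $1/\eta\le3\ell$. Constants $c,C$ depend only on the reward model in Assumptions 1 and 2.

Fix a user graph on $[n_1]$ and an item graph on $[n_2]$, with weights $W_1,W_2$ and Laplacians $L_1,L_2$.

**Definition 1 (Coupling).** A graph on $\mathcal V$ with weights $W$ is a *coupling* of these two graphs if, for every $(i,j)$,
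$$\sum_{j'}W((i,j),(i',j'))=W_1(i,i')\quad(i'\ne i),\qquad \sum_{i'}W((i,j),(i',j'))=W_2(j,j')\quad(j'\ne j).$$

In words, its random walk projects to the user walk and to the item walk. One coupling is the Cartesian product, $L_\square=L_1\otimes I+I\otimes L_2$. We write $\mathcal E_\square$ for its energy.

**Definition 2 (Separable coupling).** A coupling is *separable* if $L=w(I-P)$, where $w\ge0$ and $P$ is a convex combination of matrices $A\otimes B$ with $A,B$ doubly stochastic.

This class contains Cartesian products and unions of tensor products of regular graphs. It also contains every graph whose edge types each move the user and the item by permutations.

**Definition 3 (Resistance covering number).** Let $d(a,b)=\sup\{F(a)-F(b):\mathcal E_\square(F)\le1\}$, the square root of effective resistance in the Cartesian product. Let $N(\delta)$ be the least number of closed $d$-balls of radius $\delta$ that cover $\mathcal V$. Set
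$$\varepsilon_T=\min\Big\{1,\inf_{\delta>0}\big[\delta+(N(\delta)/T)^{1/2}\big]\Big\},\qquad \bar\varepsilon_T=\min\Big\{1,\inf_{\delta>0}\big[\delta+(N(\delta)/T)^{1/3}\big]\Big\}.$$

For any Laplacian $L$ and $s>0$, let $G_s=(I+sL)^{-1}$. Run the continuous-time walk with generator $-L$ until an independent exponential time of mean $s$. Then $G_s(a,\cdot)$ is the law of its final position. Let $h_{s,B}(a)$ be the probability that it visits $B$. We use the following standard facts (for background, see Lyons and Peres 2016).

- **(P1)** $G_s$ is symmetric and stochastic. By diagonalization, $(I-G_s)^2\preceq I-G_s\preceq sL$, $\ G_{2s}\preceq G_s\preceq2G_{2s}$, and $G_sG_{2s}=2G_{2s}-G_s$.
- **(P2)** $G_s(a,b)=h_{s,\{b\}}(a)\,G_s(b,b)$. In particular, each row of $G_s$ is largest on the diagonal.
- **(P3)** $h_{s,B}=G_se$ for some $e\ge0$ supported on $B$, and $\|h_{s,B}\|_1=\|e\|_1=\min\{\langle u,(I+sL)u\rangle:u=1\text{ on }B\}$.
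- **(P4)** A nonnegative matrix with row sums at most $x$ and column sums at most $y$ has operator norm at most $\sqrt{xy}$.

We write $G_s,G^1_s,G^2_s,G_s^\square$ for the kernels of $L,L_1,L_2,L_\square$. For $a=(i,j)$, put
$$m^1_s(i)=G^1_s(i,i),\qquad m^2_s(j)=G^2_s(j,j),\qquad m_s(a)=m^1_s(i)\,m^2_s(j)\in[1/n,1].$$

### 1.3. Organization of This Paper

Section 2 sets up the model, Section 3 describes the algorithms, and Section 4 states the results. Section 5 works out examples, and Section 6 lists what remains open. All proofs are in the appendices.

## 2. Problem Formulation

In round $t\le T$, the learner selects an action $a_t=(i,j)\in\mathcal V$ and observes
$$y_t=\mu(M(a_t))+\xi_t,\qquad M(i,j)=p_i^\top\Theta^*q_j .$$
Here $p_i,q_j$ are features, $\Theta^*$ has rank at most $r$, $\mu$ is a known inverse link, and $\xi_t$ is centered noise. The learner knows $r$ and a coupling $L$. The unknown matrix lies in
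$$\mathcal M(L,r)=\{M:\ \operatorname{rank}M\le r,\ \ \|M\|_\infty\le1,\ \ \mathcal E_L(M)\le1\}.$$

Any other known energy bound is absorbed by rescaling the weights. We bound the entries of $M$ rather than $\|\Theta^*\|_F$. Our upper bounds therefore hold for arbitrary features. Our lower bounds concern the whole class, which is realized when the $p_i$ and the $q_j$ are each linearly independent.

The cumulative regret is $\mathbb E\sum_t[\mu(\max M)-\mu(M(a_t))]$. If the learner recommends $\hat a$ after $T$ rounds, its simple regret is $\mathbb E[\mu(\max M)-\mu(M(\hat a))]$. Their minimax values over $\mathcal M(L,r)$ are $R^*_T(L,r)$ and $S^*_T(L,r)$.

## 3. Method

We first select a resolution. For each power of two $\delta\in[T^{-1/2},8]$, greedily build a maximal set with pairwise $d$-distances above $\delta$. This is a $\delta$-net whose size $\bar N$ satisfies $N(\delta)\le\bar N\le N(\delta/2)$. Keep the choice that minimizes
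$$\varepsilon=\delta+\sqrt{\bar N/T}.$$
If $\varepsilon_T<1$, the candidate $\delta\in[4\varepsilon_T,8\varepsilon_T)$ shows that $\varepsilon\le10\varepsilon_T$. If $\varepsilon_T=1$, all our upper bounds are trivial.

### 3.1. Exploration Design with Graph Information

Put $\rho=(4\delta/\eta)^2$, and define grid scales $s_k=2^{k-1}\rho$ for $0\le k\le H$. For an action $a=(i,j)$, let $k(a)$ be the least $k$ such that
$$s_k\,m_{s_k}(a)\ge(1+1/H)^k\rho. \tag{1}$$
This fails at $k=0$ and holds at $k=H$, because $1/n\le m_s\le1$. The *scale* of $a$ is $s(a)=s_{k(a)-1}$, and we abbreviate $m_a=m_{s(a)}(a)$.

With $s=s(a)$, the *core* of $a$ is $Q_a=U_a\times I_a$, where
$$U_a=\{i':G^1_{2s}(i',i)\ge\eta\, m^1_{2s}(i)\},\qquad I_a=\{j':G^2_{2s}(j',j)\ge\eta\, m^2_{2s}(j)\}.$$

We explore from the distribution $p=\nu/\|\nu\|_1$, where
$$\nu=\sum_{s,\lambda}\lambda\,h_{s,\{m_s\ge\lambda\}}. \tag{2}$$
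The hitting probabilities are those of $L$. The sum runs over $s\in\{s_0,\dots,s_{H-1}\}$ and $\lambda\in\{1,\frac12,\dots,2^{-H}\}$ with $s\lambda\ge4\delta^2$.

### 3.2. Entrywise Estimation

Let $\Phi'=\mu$. Set $\Lambda=k_\mu+\omega\sqrt{2\log T}$ and $\lambda_a=C_0\ell^3\varepsilon/\sqrt{m_a}$. Here $k_\mu,\omega$ are as in Section 4.1, and $C_0$ is a sufficiently large constant.

**Algorithm 1 (Diffuse, Then Complete Locally).**

1. Draw $a_1,\dots,a_T$ independently from $p$. Let $\bar y_t$ be $y_t-\mu(0)$ clipped to $[-\Lambda,\Lambda]$.
2. For every $a$ and every $b\in Q_a$, form
$$Y_a(b)=\mu(0)+\frac1T\sum_{t}\frac{\bar y_t\,G_{s(a)}(a_t,b)}{p(a_t)}.$$
3. Let $\tilde M_a$ minimize $\sum_{b\in Q_a}[\Phi(A(b))-Y_a(b)A(b)]+\lambda_a\|A\|_*$ over $A\in[-1,1]^{Q_a}$.
4. If $L$ is separable, solve the linear system
$$\hat M(a)=\sum_{b\in Q_a}G_{s(a)}(a,b)\tilde M_a(b)+\sum_{b\notin Q_a}G_{s(a)}(a,b)\hat M(b)\qquad(a\in\mathcal V), \tag{3}$$
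and clip the solution to $[-1,1]$. For a general coupling, instead let $\hat M$ minimize $\max_a\sqrt{m_a}\,\|A|_{Q_a}-\tilde M_a\|_F$ over $A\in\mathcal M(L,r)$.
5. Recommend a maximizer of $\hat M$.

The sampling is nonadaptive. The separable version uses only linear algebra and convex programming, so it runs in polynomial time.

### 3.3. Graph-Based Action Selection Strategy

For cumulative regret at general rank, we run Algorithm 1 for $\lceil T\bar\varepsilon_T\rceil$ rounds and then commit to its recommendation. When the rows of $M$ lie on $r$ lines, the following polynomial-time method does better.

**Algorithm 2 (Sample, Then Play).** Draw $\lceil1024\,r\bar N\ell/\eta^6\rceil$ actions independently from $p$. Run MOSS (Audibert and Bubeck 2009) on these actions for $T$ rounds.

## 4. Theory

### 4.1. Assumptions

**Assumption 1 (Link and noise).** On $[-1,1]$ we have $0<c_\mu\le\mu'\le k_\mu$. Given the past and $a_t$, the reward has law $P_{M(a_t)}$. Each $P_x$ has mean $\mu(x)$ and is $\omega$-sub-Gaussian about its mean.

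**Assumption 2 (For lower bounds only).** $\mathrm{KL}(P_x,P_{x'})\le\kappa(x-x')^2$ for $x,x'\in[-1,1]$.

The Gaussian linear model and the Bernoulli logistic model satisfy both.

### 4.2. Deriving the Entrywise Error Bound

We first record what all couplings have in common, and then what the design achieves.

**Lemma 1.** Every coupling satisfies $L\preceq2L_\square$. For $a=(i,j)$, the two marginals of $G_s(a,\cdot)$ are $G^1_s(i,\cdot)$ and $G^2_s(j,\cdot)$. As an $n_1\times n_2$ matrix, $G_s(a,\cdot)$ has operator norm at most $\sqrt{m_s(a)}$.

**Lemma 2.** Let $a=(i,j)$ and $s=s(a)$.

1. Every grid scale $s'\le s$ satisfies $s'm_{s'}(a)<3\rho$. Moreover, $2s\,m_{2s}(a)\ge\rho$.
2. $G_s(a,Q_a)\ge\eta$, $\ |U_a|\le2/(\eta m^1_s(i))$, and $|I_a|\le2/(\eta m^2_s(j))$.
3. $\nu\ge\eta^2m_a/8$ on $Q_a$. For all $b\in\mathcal V$, $i'\in U_a$ and $j'\in I_a$,
$$G_s(b,U_a\times\{j'\})\le\frac{4\nu(b)}{\eta\, m^1_s(i)},\qquad G_s(b,\{i'\}\times I_a)\le\frac{4\nu(b)}{\eta\, m^2_s(j)}.$$
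4. $\|\nu\|_1\le4N(\delta)/\eta^2$.

The next lemma is where the two structures interact. Smoothness spreads a large value along the pair graph. Low rank then spreads it across the rectangle spanned by the rows and columns reached. The proof alternates these two steps through all scales.

**Lemma 3 (Spreading).** Let $\mathcal E_L(F)\le1$ and $\theta\ge14\sqrt{J\rho/\eta}$. Suppose $\mathcal V$ can be colored with $J$ colors so that any $(i_1,j_1),(i_2,j_2)$ of the same color satisfy
$$\max\{F(i_1,j_2),F(i_2,j_1)\}\ge\min\{F(i_1,j_1),F(i_2,j_2)\}-\theta. \tag{4}$$
Then some action $a$ satisfies
$$\big|\{b\in Q_a:F(b)\ge\max F-2H\theta\}\big|\ge\frac{\eta^2}{8Jm_a}.$$

In the remaining statements,
$$\Xi=(C\ell)^{r+4}\ \text{ for a general coupling},\qquad \Xi=Cr\ell^4\ \text{ for a separable coupling}.$$

**Theorem 1 (Entrywise Error Bound).** For every coupling $L$ and every $M\in\mathcal M(L,r)$, Algorithm 1 satisfies $\|\hat M-M\|_\infty\le\Xi\,\varepsilon_T$ with probability at least $1-1/T$.

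### 4.3. Analyzing the Minimax Simple Regret

For the converse, we show that rank-one matrices already realize the covering number of the Cartesian product.

**Lemma 4 (Rank-One Bumps).** For every $\delta>0$, there is a random rank-one matrix $F$ with entries in $[0,1]$ such that
$$\max F=1,\qquad \mathcal E_\square(F)\le\frac{256}{\eta^2\delta^2},\qquad \mathbb EF(b)\le\frac{16}{\eta^3N(\delta)}\quad\text{for all }b\in\mathcal V.$$

**Theorem 2 (Minimax Simple Regret).** For every user graph, item graph, coupling $L$, rank $r\ge1$ and horizon $T$,
$$c\,\ell^{-3/2}\varepsilon_T-T^{-1/2}\ \le\ S^*_T(L,r)\ \le\ \Xi\,\varepsilon_T .$$

The additive term cannot be omitted. On a connected Cartesian product whose weights tend to infinity, the simple regret tends to zero, whereas $\varepsilon_T\ge T^{-1/2}$.

### 4.4. Deriving the Overall Regret Bound

**Theorem 3 (Cumulative Regret).** Let $L$ be any coupling.

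1. For every $r\ge1$, $\quad c\,\ell^{-3/2}T\varepsilon_T-\sqrt T\le R^*_T(L,r)\le\Xi\,T\bar\varepsilon_T$.
2. If the rows of $M\in\mathcal M(L,r)$ lie on $r$ unknown lines through the origin, Algorithm 2 has regret at most $C\sqrt r\,\ell^{7/2}T\varepsilon_T$. In particular, $R^*_T(L,1)\le C\ell^{7/2}T\varepsilon_T$.
3. For every $r$, $\ R_T^*(L_\square,r)\le CT\varepsilon_T$.

The lower bound uses only rank-one matrices, so it matches parts 2 and 3. Part 3 is ordinary discretization. Together with the lower bound, it shows that the rank constraint is worth at most logarithmic factors on a Cartesian product.

The general upper bound involves $\bar\varepsilon_T$ instead of $\varepsilon_T$. This loss cannot be avoided, whatever the covering numbers are.

**Theorem 4 (Optimality of Explore-Then-Commit).** Take any user and item graphs and any $T\ge2$, and let $q=\lceil\log_2T\rceil$. There are user and item graphs on $n_1(q+1)^q$ and $n_2(q+1)^q$ vertices, with a separable coupling $L'$, such that:

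- their covering numbers satisfy $N'(\delta+1/T)\le N(\delta)\le N'(\delta)$ for all $\delta>0$;
- $R^*_T(L',(q+1)^2)\ge c\,\ell^{-2}\,T\bar\varepsilon_T$.

The new graphs have the same $\varepsilon_T$ and $\bar\varepsilon_T$ as the original ones, up to a factor of two. Hence $L'$ has minimax regret $\tilde\Theta(T\bar\varepsilon_T)$, while the Cartesian product of the same two graphs has regret $\mathcal O(T\varepsilon_T)$.

## 5. Examples

### 5.1. The Impact of Graph Information Richness

With no graph, the simple regret is of order $\sqrt{n/T}$ for $T\ge n\ge2$. This holds even at rank one, since a single nonzero entry has rank one. Theorem 2 therefore identifies the graph factor, up to logarithms and the additive term, as
$$\zeta_T=\varepsilon_T\sqrt{T/n}\in(0,1].$$
Adding user or item edges cannot increase $\zeta_T$, because it cannot increase resistances. The factor also depends on the horizon. For fixed graphs, $N(\delta)=n$ at small $\delta$, so $\zeta_T=1$ for all sufficiently large $T$.

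### 5.2. Comparison with Using Only One Structure

Take $k_1$ user communities and $k_2$ item communities, each of size $w$, with $k_1k_2\ge2$. Fill each block with an arbitrary Latin square. Within a block, join cells carrying the same symbol by edges of weight $4T$.

This graph couples two disjoint unions of cliques. Each block has $d$-diameter at most $T^{-1/2}$, while the pair graph has $k_1k_2w$ components. For $T\ge n$ and fixed rank, the rates are as follows.

| Structure assumed | Minimax simple regret |
|---|---|
| Low rank only | $\Theta\big(\sqrt{k_1k_2w^2/T}\big)$ |
| Pair graph only | $\Theta\big(\sqrt{k_1k_2w/T}\big)$ |
| Both | $\tilde\Theta\big(\sqrt{k_1k_2/T}\big)$ |

The three lower bounds come from raising one entry, one component and one block, respectively. The last rate holds for all $T\ge k_1k_2$, including horizons too short to visit most components.

## 6. Conclusion

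At fixed rank, the user graph and the item graph determine the difficulty of finding a good pair, however the pair graph couples them. The same holds for cumulative regret at rank one, but not at rank of order $\log^2T$.

Three questions remain open. For intermediate ranks, we only bracket cumulative regret between $T\varepsilon_T$ and $T\bar\varepsilon_T$. For nonseparable couplings, our entrywise estimator is not known to be efficient, and it loses a factor $(C\ell)^r$. Finally, low-dimensional features may permit further gains, which we have not characterized.

---

# Supplemental Material

## Appendix A. Proofs of Lemmas 1–3

### A.1. Proof of Lemma 1

For an edge from $(i,j)$ to $(i',j')$,
$$(F(i,j)-F(i',j'))^2\le2(F(i,j)-F(i',j))^2+2(F(i',j)-F(i',j'))^2 .$$
Multiply by the edge weight and sum. In the first term, sum over $j'$ using Definition 1. In the second, use the symmetry of $W$ and sum over $i$. The result is $\mathcal E_L\le2\mathcal E_\square$.

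Definition 1 gives $L(u\otimes\mathbf 1)=(L_1u)\otimes\mathbf 1$. Hence $G_s(u\otimes\mathbf 1)=(G^1_su)\otimes\mathbf 1$, and likewise for items. This identifies the marginals. The norm bound follows from (P2) and (P4). ∎

### A.2. Proof of Lemma 2

*Part 1.* This follows from the minimality of $k(a)$ and from $(1+1/H)^H<3$. It holds for any value of $\rho>0$.

*Part 2.* Let $\phi=G^1_{2s}(\cdot,i)/m^1_{2s}(i)$ and $\psi=G^2_{2s}(\cdot,j)/m^2_{2s}(j)$. Both take values in $[0,1]$. Since $\|\phi\|_1=1/m^1_{2s}(i)\le2/m^1_s(i)$, the bound on $|U_a|$ follows. The bound on $|I_a|$ is symmetric.

Put $x_1=m^1_s(i)/m^1_{2s}(i)\ge1$, and define $x_2$ similarly. Inequality (1) holds at scale $2s$ and fails at scale $s$. Therefore $x_1x_2\le2/(1+1/H)=2-2\eta$.

Draw $(i',j')\sim G_s(a,\cdot)$. Lemma 1 and the last identity in (P1) give $\mathbb E\phi(i')=2-x_1$ and $\mathbb E\psi(j')=2-x_2$. Since $(x_1-1)(x_2-1)\ge0$,
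$$\mathbb E[\phi(i')+\psi(j')-1]=3-x_1-x_2\ge2-x_1x_2\ge2\eta .$$
The integrand is at most $1$ on $Q_a$ and below $\eta$ elsewhere. So $G_s(a,Q_a)\ge\eta$.

*Part 3.* For $i'\in U_a$, (P1) and (P2) give
$$m^1_s(i')\ge m^1_{2s}(i')\ge G^1_{2s}(i',i)\ge\eta\, m^1_{2s}(i)\ge\tfrac\eta2\, m^1_s(i), \tag{5}$$
and similarly for items. Thus $s\,m_s\ge\eta^2s\,m_{2s}(a)\ge\eta^2\rho/2=8\delta^2$ on $Q_a$.

Let $B\subseteq Q_a$ be nonempty, and put $x=\min_Bm_s$. The power of two $\lambda\in(x/2,x]$ occurs with $s$ in (2), and $B\subseteq\{m_s\ge\lambda\}$. Hence
$$\nu\ge\tfrac x2\,h_{s,B}. \tag{6}$$
Taking $B=Q_a$ and using (5) gives $\nu\ge\eta^2m_a/8$ on $Q_a$.

Now take $B=U_a\times\{j'\}$, for which $x\ge\frac\eta2m^1_s(i)m^2_s(j')$. When the walk first visits $B$, its remaining time is again exponential with mean $s$. By Lemma 1, it then ends in column $j'$ with probability $m^2_s(j')$. So $G_s(b,B)\le h_{s,B}(b)\,m^2_s(j')$, and (6) gives the first displayed inequality of part 3. The second is symmetric.

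*Part 4.* Fix a term of (2), and let $B=\{m_s\ge\lambda\}$. Let $h^\square=G^\square_se$ be the hitting function of $B$ for $L_\square$. By (P3) and Lemma 1, $\|h_{s,B}\|_1\le2\|e\|_1$.

Since $I+sL_\square\preceq(I+sL_1)\otimes(I+sL_2)$, every $b\in B$ has $G^\square_s(b,b)\ge m_s(b)\ge\lambda$. The function $F_b=G^\square_s(\cdot,b)/G^\square_s(b,b)$ equals $1$ at $b$, and
$$\mathcal E_\square(F_b)\le\frac{\langle F_b,(I+sL_\square)F_b\rangle}{s}=\frac1{sG^\square_s(b,b)}\le\frac1{4\delta^2}.$$
Thus $F_b\ge\frac12$ within distance $\delta$ of $b$. Summing $h^\square\le1$ over the centers $z$ of a minimal $\delta$-cover gives
$$N(\delta)\ge\sum_{b\in B}e(b)\sum_zG^\square_s(z,b)\ge\tfrac\lambda2\|e\|_1 .$$
Each of the at most $\eta^{-2}$ terms in (2) therefore has mass at most $4N(\delta)$. ∎

### A.3. Proof of Lemma 3

Let $D_k=\{F\ge\max F-k\theta\}$. We first show that every product set $Q$ satisfies
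$$|D_{k+1}\cap Q|\ge\frac{G_s(a,D_k\cap Q)^2}{2J\,m_s(a)}\qquad\text{for all }a,s,k. \tag{7}$$
Draw $(i_1,j_1)$ and $(i_2,j_2)$ independently from $G_s(a,\cdot)$. By Cauchy–Schwarz, with probability at least $G_s(a,D_k\cap Q)^2/J$, both lie in $D_k\cap Q$ and have the same color. In that event, (4) puts $(i_1,j_2)$ or $(i_2,j_1)$ in $D_{k+1}\cap Q$. Each crossed pair is distributed as the product of the two marginals, whose atoms are at most $m_s(a)$. This proves (7).

We next show that the inequality
$$|D_{2k}|\ge\frac{s_k}{48J\rho} \tag{8}$$
at an index $k\le H-1$ implies either the lemma or (8) at $k+1$. It holds at $k=0$, because $D_0$ is nonempty.

Values of $F$ on $D_{2k}$ and outside $D_{2k+1}$ differ by more than $\theta$. Hence (P1) gives, for every $s$,
$$\theta^2\sum_{a\in D_{2k}}G_s(a,\mathcal V\setminus D_{2k+1})\le\langle F,(I-G_s)F\rangle\le s .$$
Sum over $s\in\{s_0,\dots,s_k\}$, whose total is at most $2s_k$. By (8), some $a\in D_{2k}$ satisfies
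$$G_s(a,\mathcal V\setminus D_{2k+1})\le\frac{96J\rho}{\theta^2}\le\frac\eta2\qquad\text{for all }s\in\{s_0,\dots,s_k\}.$$

*Case 1: $s(a)\le s_k$.* By Lemma 2(2), $G_{s(a)}(a,D_{2k+1}\cap Q_a)\ge\eta/2$. Then (7) gives $|D_{2k+2}\cap Q_a|\ge\eta^2/(8Jm_a)$. Since $2k+2\le2H$, the lemma follows.

*Case 2: $s(a)>s_k$.* By Lemma 2(1), $m_{s_k}(a)<3\rho/s_k$. Apply (7) with $Q=\mathcal V$ and $G_{s_k}(a,D_{2k+1})\ge\frac12$. This gives $|D_{2k+2}|\ge s_k/(24J\rho)$, which is (8) at $k+1$.

Every action has $s(a)\le s_{H-1}$, so Case 1 occurs by $k=H-1$. ∎

## Appendix B. Proof of Theorem 1

We may assume $\varepsilon\le\ell^{-2}$, since otherwise the claim follows from $\|\hat M-M\|_\infty\le2$. The proof has two steps.

- **Step 1.** Estimate $M$ on every core (Lemma B.1).
- **Step 2.** Pass from cores to single entries. We use Lemma 3 for general couplings and Lemma B.2 for separable ones.

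The two auxiliary lemmas are proved in Sections B.1 and B.2.

**Lemma B.1.** With probability at least $1-1/T$, every action $a$ satisfies $\sqrt{m_a}\,\|\tilde M_a-M|_{Q_a}\|_*\le Cr\ell^3\varepsilon$.

**Lemma B.2.** If $L$ is separable, then $|M(a)-(G_{s(a)}M)(a)|\le\sqrt{6r\rho}/\eta$ for every $a$.

**Proof of Theorem 1.** Work on the event of Lemma B.1.

*General couplings.* Choose the sign in $F=\pm(\hat M-M)/2$ so that $\max F=\|F\|_\infty$. Call this value $\alpha$, and assume $\alpha>0$. We have $\mathcal E_L(F)\le1$ and $\operatorname{rank}F\le2r$. Since $M$ is feasible in step 4 of Algorithm 1,
$$\sqrt{m_a}\,\|F|_{Q_a}\|_F\le Cr\ell^3\varepsilon\qquad\text{for all }a. \tag{9}$$

Put $\theta=\alpha/(4H)$. In the maximum norm, the rows of $F$ lie in a ball of radius $\alpha$ in a space of dimension at most $2r$. By the volume bound, $J=(1+16H)^{2r}$ balls of radius $\theta/2$ cover them. Color each entry by a ball assigned to its row. Then (4) holds.

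If $\theta<14\sqrt{J\rho/\eta}$, then $\alpha\le C\sqrt J\,\ell^{5/2}\varepsilon$. Otherwise, Lemma 3 gives an $a$ with
$$m_a\|F|_{Q_a}\|_F^2\ge\frac{\eta^2}{8J}\cdot\frac{\alpha^2}4 .$$
Then (9) yields $\alpha\le Cr\sqrt J\,\ell^4\varepsilon$. In both cases, $\alpha\le(C\ell)^{r+4}\varepsilon$.

*Separable couplings.* By Lemma 2(2), the right side of (3) is a contraction in $\|\cdot\|_\infty$ with factor $1-\eta$. So (3) has a unique solution. By Lemma 1, Lemma B.2, and duality of the operator and nuclear norms,
$$|\hat M(a)-M(a)|\le\frac{\sqrt{6r\rho}}\eta+\sqrt{m_a}\,\|\tilde M_a-M|_{Q_a}\|_*+(1-\eta)\|\hat M-M\|_\infty .$$
Maximizing over $a$ gives $\|\hat M-M\|_\infty\le Cr\ell^4\varepsilon$. Clipping does not increase the error. ∎

### B.1. Proof of Lemma B.1

Fix $a=(i,j)$. Write $s=s(a)$, $Q=Q_a$ and $V=\|\nu\|_1$. By Lemma 2(4), $V\le C\ell^2T\varepsilon^2$.

*Bias.* Let $f(b)=\mu(0)+\mathbb E[\bar y_t\mid a_t=b]$. Integrating the sub-Gaussian tail gives $\|f-\mu(M)\|_\infty\le3\omega/T$. By Lemma 2(3), $p(b)>0$ whenever $G_s(b,Q)>0$. Thus $\mathbb EY_a=(G_sf)|_Q$.

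Since $\mathcal E_L(\mu(M))\le k_\mu^2$, (P1) and parts 1 and 2 of Lemma 2 give
$$\|\mathbb EY_a-\mu(M)|_Q\|_F\le k_\mu\sqrt s+\frac{3\omega\sqrt{|Q|}}T\le\frac{C\ell\varepsilon}{\sqrt{m_a}}\le\lambda_a . \tag{10}$$

*Noise.* We use the matrix Bernstein inequality (Tropp 2012) in the following form. Let $X_t$ be i.i.d. matrices with at most $n$ rows and $n$ columns. Suppose $\|X_t\|\le R$, and that $\|\mathbb EX_tX_t^\top\|$ and $\|\mathbb EX_t^\top X_t\|$ are at most $\sigma^2$. Then, with probability at least $1-2ne^{-x}$,
$$\Big\|\frac1T\sum_tX_t-\mathbb EX_1\Big\|\le C\big(\sigma\sqrt{x/T}+Rx/T\big).$$

Take $K_b=G_s(b,\cdot)|_Q$ and $X_t=\bar y_tK_{a_t}/p(a_t)$. By Lemma 2(3) and (P4), we may take $R=4\Lambda V/(\eta\sqrt{m_a})$.

Next, $\mathbb EX_tX_t^\top\preceq\Lambda^2\sum_bK_bK_b^\top/p(b)$. This last sum is a symmetric nonnegative matrix. Its row sum at $i'$ is
$$\sum_{j'\in I_a}\sum_bK_b(i',j')\,\frac{G_s(b,U_a\times\{j'\})}{p(b)}\le|I_a|\,\frac{4V}{\eta\, m^1_s(i)}\le\frac{8V}{\eta^2m_a}.$$
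The transpose is treated in the same way, so $\sigma^2=8\Lambda^2V/(\eta^2m_a)$ is admissible.

Take $x=2\ell$ and a union bound over $a$. With probability at least $1-1/T$, every $a$ satisfies
$$\|Y_a-\mathbb EY_a\|\le\frac{C(\ell^3\varepsilon+\ell^{9/2}\varepsilon^2)}{\sqrt{m_a}}\le\frac{\lambda_a}2 . \tag{11}$$

*The convex program.* Let $A=M|_Q$, $\Delta=\tilde M_a-A$ and $z=\|\Delta\|_F$. Let $\Delta''$ be $\Delta$ projected on both sides onto the orthogonal complements of the singular spaces of $A$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$, and $\|\Delta'\|_*\le\sqrt{2r}\,z$. Hence
$$\|\tilde M_a\|_*-\|A\|_*\ge\|\Delta''\|_*-\|\Delta'\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,z .$$
Optimality of $\tilde M_a$, the bound $\Phi''\ge c_\mu$, and (10)–(11) give
$$\frac{c_\mu}2z^2+\lambda_a\big(\|\Delta\|_*-2\sqrt{2r}\,z\big)\le\langle Y_a-\mu(A),\Delta\rangle\le\lambda_az+\frac{\lambda_a}2\|\Delta\|_* .$$
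Therefore
$$\frac{\lambda_a}2\|\Delta\|_*\le4\sqrt r\,\lambda_az-\frac{c_\mu}2z^2\le\frac{8r\lambda_a^2}{c_\mu},$$
which proves the claim. ∎

### B.2. Proof of Lemma B.2

With $L=w(I-P)$, we have $G_s=\frac1{1+sw}\sum_{k\ge0}\big(\frac{sw}{1+sw}\big)^kP^k$. By Birkhoff's theorem, every doubly stochastic matrix is an average of permutation matrices. So $G_sM=\mathbb EM'$, where $M'$ is obtained from $M$ by a random pair of row and column permutations.

The matrix $M-M'$ has rank at most $2r$. Also,
$$\mathbb E\|M-M'\|_F^2=2\langle M,(I-G_s)M\rangle\le2s .$$
Consequently $\|(I-G_s)M\|_*\le2\sqrt{rs}$. In particular, $|((I-G_{s_0})M)(a)|\le\sqrt{2r\rho}$.

By (P1), $G_s-G_{2s}=\frac12G_s(I-G_{2s})$. For each grid scale $s<s(a)$, Lemma 1 and Lemma 2(1) give
$$|((G_s-G_{2s})M)(a)|\le\tfrac12\sqrt{m_s(a)}\cdot2\sqrt{2rs}\le\sqrt{6r\rho}.$$
Telescoping from $I$ to $G_{s(a)}$ uses at most $H$ terms. ∎

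## Appendix C. Proofs of Lemma 4 and Theorem 2

### C.1. Proof of Lemma 4

**Step 1: A partition of unity with small energy.** Let $B$ be a maximal set with pairwise $d$-distances above $\delta$. Then $|B|\ge N(\delta)$, and $B$ meets every component of the Cartesian product. For $a\in B$, let $u_a$ equal $1$ at $a$, vanish on $B\setminus\{a\}$, and be $L_\square$-harmonic elsewhere. Then $u_a\ge0$ and $\sum_au_a=1$.

The Schur complement of $L_\square$ onto $B$ is the Laplacian of a network with conductances $c_{ab}$. It has the same effective resistances $d(a,b)^2$, and $\mathcal E_\square(u_a)=\sum_bc_{ab}$.

Foster's theorem (Foster 1949) states that the sum over edges of conductance times effective resistance equals the number of vertices minus the number of components. Hence $\sum_a\mathcal E_\square(u_a)\le2|B|/\delta^2$. At least half of the points $a\in B$ therefore have $\mathcal E_\square(u_a)\le4/\delta^2$. Call these points good.

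**Step 2: Passing to product kernels.** Define scales by (1), now with $\rho=(\eta\delta/8)^2$. Let $\Pi_s=G^1_s\otimes G^2_s$, so that $\Pi_s(a,a)=m_s(a)$.

On a product of eigenvectors of $L_1,L_2$ with eigenvalues $x,y$, the kernel $\Pi_s$ has eigenvalue $\pi_s=\frac1{(1+sx)(1+sy)}$. Both $\pi_s$ and $\pi_{2s}/\pi_s$ lie in $[0,1]$ and are at least $1-s(x+y)$. Thus
$$0\le1-\pi_s\le\sqrt{s(x+y)},\qquad 0\le\pi_s-\pi_{2s}\le\sqrt{\pi_s\,s(x+y)}.$$
By Cauchy–Schwarz in this eigenbasis, every $u$ satisfies
$$|((I-\Pi_s)u)(a)|\le\sqrt{s\,\mathcal E_\square(u)},\qquad |((\Pi_s-\Pi_{2s})u)(a)|\le\sqrt{s\,m_s(a)\,\mathcal E_\square(u)}.$$
Telescope and use Lemma 2(1). For every good $a$,
$$(\Pi_{2s(a)}u_a)(a)\ge1-\frac{\sqrt{3\rho}}\eta\cdot\frac2\delta\ge\frac12 . \tag{12}$$

**Step 3: Building the random bump.** By the pigeonhole principle, there is a set $B'$ of at least $\eta^3|B|/2$ good points on which:

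- $2s(a)$ has a common value $s$;
- $m^1_s(i)\in[\lambda_1,2\lambda_1)$ and $m^2_s(j)\in[\lambda_2,2\lambda_2)$, for common powers of two $\lambda_1,\lambda_2$.

Lemma 2(1) gives $s\lambda_1\lambda_2\ge\rho/4$.

Let $B_1,B_2$ be the sets of rows and columns that meet $B'$. Write their hitting functions as $h_1=G^1_se_1$ and $h_2=G^2_se_2$, as in (P3). By (P2), $\Pi_s(a,\cdot)\le4\lambda_1\lambda_2\,h_1\otimes h_2$ for $a\in B'$. Sum (12) over $B'$ and use $\sum_au_a\le1$. This gives
$$|B'|/2\le4\lambda_1\lambda_2\|e_1\|_1\|e_2\|_1 . \tag{13}$$

For $a=(i,j)\in B_1\times B_2$, put $F_a=\Pi_s(a,\cdot)/m_s(a)$. This matrix has rank one, entries in $[0,1]$, and $F_a(a)=1$. Since $sL_\square\preceq\Pi_s^{-1}$,
$$\mathcal E_\square(F_a)\le\frac1{s\,m_s(a)}\le\frac4\rho=\frac{256}{\eta^2\delta^2}.$$

Give $a$ the weight $v(a)=e_1(i)e_2(j)m_s(a)$. Then $\sum_av(a)F_a=h_1\otimes h_2\le1$. By (13), $\sum_av(a)\ge|B'|/8\ge\eta^3N(\delta)/16$. Choosing $F=F_a$ with probability proportional to $v(a)$ proves the lemma. ∎

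### C.2. Proof of Theorem 2

The recommendation of Algorithm 1 loses at most $2k_\mu\|\hat M-M\|_\infty$. Since $1/T\le\varepsilon_T$, the upper bound follows from Theorem 1.

For the lower bound, take $\delta=\varepsilon_T/2$. The definition of $\varepsilon_T$ gives $N(\delta)\ge T\varepsilon_T^2/4$. Let $F$ be as in Lemma 4, and put
$$K=\eta^3N(\delta)/16\ge\eta^3T\varepsilon_T^2/64 .$$
If $K<2$, the claimed bound is nonpositive for small $c$. Assume therefore that $K\ge2$.

Let $\Delta=c_1\eta^{3/2}\varepsilon_T$ for a small constant $c_1$. By Lemmas 1 and 4, $\Delta F\in\mathcal M(L,1)$.

Fix any learner. Let $\mathbb P_0$ and $\mathbb P_F$ be the laws of its history under $M=0$ and $M=\Delta F$. The chain rule for relative entropy, $F^2\le F$, and $\mathbb EF(b)\le1/K$ give
$$\mathbb E_F\,\mathrm{KL}(\mathbb P_0,\mathbb P_F)\le\kappa\Delta^2T/K\le1/8 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

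Under $\mathbb P_0$, the recommendation $\hat a$ is independent of $F$, so $F(\hat a)$ has mean at most $1/2$. Under $\mathbb P_F$, averaged over $F$, its mean is therefore at most $3/4$. The average simple regret is at least $c_\mu\Delta/4$. ∎

## Appendix D. Proof of Theorem 3

*Part 1.* Recommending a uniformly chosen past action shows that $R_T^*\ge TS_T^*$. Theorem 2 then gives the lower bound.

For the upper bound, assume $\bar\varepsilon_T<1$, and let $T_1=\lceil T\bar\varepsilon_T\rceil\le2T\bar\varepsilon_T$. Choose $\delta$ with $\delta+(N(\delta)/T)^{1/3}\le2\bar\varepsilon_T$. Then
$$\varepsilon_{T_1}\le2\bar\varepsilon_T+\sqrt{8T\bar\varepsilon_T^3/T_1}\le5\bar\varepsilon_T .$$
By Theorem 2, exploring for $T_1$ rounds and then committing costs at most $2k_\mu T_1+5\,\Xi\,T\bar\varepsilon_T$. The constants are absorbed into $\Xi$.

*Part 2.* On $K$ arms with bounded means and sub-Gaussian noise, MOSS has regret at most $C\sqrt{KT}$ (Lattimore and Szepesvári 2020, Theorem 9.1). For $K>T$ this bound is trivial.

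Write each row of $M$ as $xv$, where $x\ge0$ and $v$ is one of $2r$ fixed vectors. Color $(i,j)$ by the vector $v$ of row $i$ and by whether $v_j\ge0$. This uses $J=4r$ colors.

Take two entries of the same color. They and the two crossed entries are either all nonnegative or all nonpositive. Moreover,
$$M(i_1,j_2)M(i_2,j_1)=M(i_1,j_1)M(i_2,j_2).$$
Comparing both pairs with the common geometric mean of their absolute values proves (4) for every $\theta\ge0$.

Apply Lemma 3 with $\theta=28\sqrt{r\rho/\eta}$. The resulting actions are within $2H\theta\le C\sqrt r\,\ell^{5/2}\delta$ of $\max M$. By parts 3 and 4 of Lemma 2, their probability under $p$ is at least
$$\frac{\eta^2}{32\,r\,m_a}\cdot\frac{\eta^2m_a}{8}\cdot\frac{\eta^2}{4\bar N}=\frac{\eta^6}{1024\,r\bar N}.$$
So Algorithm 2 samples one of them except with probability $e^{-\ell}\le1/T$. Its regret is at most
$$C\sqrt r\,\ell^{5/2}T\delta+C\sqrt{r\ell^7\bar NT}+2k_\mu\le C\sqrt r\,\ell^{7/2}T\varepsilon .$$

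*Part 3.* If $L=L_\square$, then $|M(a)-M(b)|\le d(a,b)$. MOSS on the net of Section 3 has regret at most $k_\mu T\delta+C\sqrt{\bar NT}\le CT\varepsilon$. ∎

## Appendix E. Proof of Theorem 4

**Step 1: The graphs.** Let $\Gamma=\mathbb Z_{q+1}^q$. The new users are $(i,x)$ and the new items are $(j,y)$, with $x,y\in\Gamma$. The new pair graph has two kinds of edges:

- for each fixed $(x,y)$, a copy of the original Cartesian product, with weights divided by $|\Gamma|^2$;
- for each $g\ne0$, an edge of weight $16T^2$ from $((i,x),(j,y))$ to $((i,x+g),(j,y+g))$.

Both parts are separable, and hence so is their sum $L'$. Its user graph consists of a scaled copy of the original user graph for each $x$, and a clique of weight $16T^2$ for each $i$. Its item graph is analogous.

Let $d'$ be the metric of Definition 3 for the new graphs. Lifting a function of $(i,j)$ preserves its Cartesian energy, so $d'\ge d$.

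Conversely, take a function with new Cartesian energy at most $1$. For fixed $(i,j)$, it varies by at most $1/(2T)$ over $(x,y)$. By convexity, its average over $(x,y)$ has original energy at most $1$. Hence $d'\le d+1/T$. The two covering inequalities follow.

**Step 2: The instances.** Let $\Omega=\{0,1\}^q\subset\Gamma$. For $g\in\Gamma$ and $z\in\Omega$, define
$$\beta(g)=\frac{\#\{k:g_k\notin\{0,1\}\}}{2q},\qquad \chi_z(g)=\mathbf 1\Big\{\sum_k(2z_k-1)(g_k-z_k)\equiv0\pmod{q+1}\Big\}.$$
For $g\in\Omega$, the sum equals minus the Hamming distance from $g$ to $z$. So, on $\Omega$, the function $\chi_z$ is the indicator of $z$. As matrices indexed by $(x,y)$, the functions $\beta(x-y)$ and $\chi_z(x-y)$ have ranks at most $q(q+1)$ and $q+1$.

Take $\delta=\bar\varepsilon_T/2$, so that $N(\delta)\ge T\bar\varepsilon_T^3/8$. Let $F$ be as in Lemma 4, and draw $z$ uniformly from $\Omega$, independently of $F$. Put
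$$K=\max\{1,\eta^3N(\delta)/16\},\qquad \Delta=c_1\eta\,\bar\varepsilon_T/q,$$
and define
$$M_0=-\beta(x-y),\qquad M_{F,z}=M_0+\Delta\,F(i,j)\,\chi_z(x-y).$$

The heavy edges preserve $x-y$, so they contribute no energy. The other edges contribute at most $\Delta^2\mathcal E_\square(F)$. For small $c_1$, all these matrices therefore lie in $\mathcal M(L',(q+1)^2)$, and $\Delta\le1/(2q)$. Under $M_{F,z}$, the largest entry is $\Delta$, while every action with $x-y\ne z$ has value at most $0$.

**Step 3: The regret.** Fix a learner. Let $Z$ be its expected number of plays with $x-y\notin\Omega$ under $M_0$. By the chain rule and $2^q\ge T$,
$$\mathbb E_{F,z}\,\mathrm{KL}(\mathbb P_0,\mathbb P_{F,z})\le\frac{\kappa\Delta^2(Z+2^{-q}T)}K\le\frac{\kappa\Delta^2(Z+1)}K .$$

*Case 1: the right side is at most $1/8$.* By Pinsker's inequality, the average fraction of plays with $x-y=z$ under $M_{F,z}$ is at most $2^{-q}+\frac14\le\frac34$. The average regret is then at least $c_\mu\Delta T/4$.

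*Case 2: the right side exceeds $1/8$.* Then $Z+1>K/(8\kappa\Delta^2)\ge2$ for small $c_1$, so $Z\ge K/(16\kappa\Delta^2)$. Under $M_0$, each play outside $\Omega$ costs at least $c_\mu/(2q)$. Since $K\ge\eta^3T\bar\varepsilon_T^3/128$, the regret is at least $c\,q\,\eta\,T\bar\varepsilon_T$.

In both cases, the regret is at least $c\,\ell^{-2}T\bar\varepsilon_T$. ∎
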